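\documentclass{article}
\usepackage[left=1.5in, right=1.5in, bottom=1.3in, headsep=.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}

\newcommand{\hP}{\hat{P}}
\newcommand{\hC}{\hat{C}}
\newcommand{\hy}{\hat{y}}
\newcommand{\E}{\mathbb{E}}

\title{The Retrieval Bound for Kernelized Locality-Sensitive Hashing:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We re-examine the retrieval bound of Jiang, Que and Kulis for kernelized locality-sensitive hashing (KLSH). Their theorem cannot be proved as stated: we give a counterexample, for the $\chi^2$ and intersection kernels, that defeats every algorithm with the stated budget of kernel evaluations. The original proof relies on a premise that fails in general, namely that every feature vector lies within $\sqrt{\lambda_k}$ of the top $k$ principal subspace. We prove a corrected theorem in which any valid bound on this distance takes the place of $\sqrt{\lambda_k}$. Whenever the premise holds, it gives the full original conclusion, with a better leading factor and a higher success probability. The proof takes about a page and uses neither a kernel PCA convergence theorem nor an LSH theorem.
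\end{abstract}

\section{Introduction}

Nearest neighbor search is a basic step in image retrieval, where similarity is often measured by a kernel with no convenient feature map. Locality-sensitive hashing (LSH) \cite{im,charikar} speeds up search among explicit vectors. The kernelized version of Kulis and Grauman \cite{klsh}, KLSH, computes its hash bits from kernel values against $m$ sampled landmarks.

Jiang, Que and Kulis \cite{jqk} observed that KLSH amounts to kernel PCA followed by random hyperplane hashing. Their main theorem uses this observation to compare the retrieved point with the true nearest neighbor, with an error controlled by the $k$-th eigenvalue $\lambda_k$ of the covariance operator and the gap below it.

Our aim is a simpler proof of that theorem. We fall short of its literal statement, and necessarily so, because the statement is false (Section~\ref{sec:counter}). In Section~\ref{sec:theory} we replace $\sqrt{\lambda_k}$ by the quantity it was meant to bound, and prove the result from the inequalities of Markov, Hoeffding and Weyl. The interpretation of KLSH in \cite{jqk} and the experiments there are not affected.

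\subsection{Related work and our contributions}

The closest work is \cite{jqk} itself, whose arXiv numbering we follow. We know of no other proof of its bound and no earlier correction. Its argument derives two lemmas from the eigenspace convergence theorem of Zwald and Blanchard \cite{zb}, and combines them with a quoted LSH guarantee. We keep its splitting of the kernel into a projected part and a residual bounded by Cauchy--Schwarz. According to \cite{jqk}, a Cauchy--Schwarz error analysis already appears in \cite{bourrier}.

Our other ideas are also classical. Lemma~\ref{lem:sub} is the Davis--Kahan argument \cite{dk}, combined with Weyl's inequality so that only the population gap appears, in the spirit of \cite{yws}. Estimating angles by sign bits is due to Charikar \cite{charikar}, following Goemans and Williamson \cite{gw}. Tabulating the answers to short codes goes back to \cite{kor,im}. The counterexample ends with the usual lower bound for unstructured search.

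We make two contributions. The first is the counterexample. The second is a short proof of the corrected bound, which rests on two observations. The success probability sought is below $1/2$, so a variance computation can replace exponential concentration of the covariance. Also, the bound has enough slack to absorb the error of reading angles directly from Hamming distances, so no analysis of hash tables is needed.

\section{Background: KLSH and the Published Bound}
\label{sec:background}

Let $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle\in[0,1]$ be a kernel with $\kappa(x,x)=1$. The database $S$ consists of $n$ i.i.d.\ samples from a distribution $p$. For a fixed query $q$, let $y^*$ maximize $\kappa(q,\cdot)$ over $S$, and put $\kappa^*=\kappa(q,y^*)$.

Let $C$ be the covariance operator of $\Phi(x)$ for $x\sim p$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. All our results hold whether $C$ is centered or uncentered. Let $\hC$ be its usual unbiased estimate from $m$ i.i.d.\ landmarks, which may belong to $S$. (The normalization of $\hC$ does not affect its eigenvectors.) Write $P$ and $\hP$ for the orthogonal projections onto the top $k$ eigenvectors of $C$ and $\hC$, and $P^\perp=I-P$, $\hP^\perp=I-\hP$. For $\xi>0$ and $\lambda_k>\lambda_{k+1}$, set
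\[
N(x)=\|\hP\Phi(x)\|,\qquad
\delta_k=\frac{\lambda_k-\lambda_{k+1}}2,\qquad
\eta=\frac{2}{\delta_k\sqrt m}\Bigl(1+\sqrt{\xi/2}\Bigr).
\]

We model KLSH as in Section~4.1 of \cite{jqk}. It discards the database points with small $N(x)$, draws independent standard Gaussian vectors $g_1,\dots,g_b$ in the range of $\hP$, and gives $x$ the code $(\operatorname{sign}\langle g_j,\Phi(x)\rangle)_{j\le b}$. The $g_j$ are combinations of landmark features, so a code costs $m$ kernel evaluations and $O(mb)$ arithmetic operations. KLSH returns a retained point $\hy$ that exactly or approximately minimizes $H(y)$, the Hamming distance between the codes of $q$ and $y$.

Let $\theta(y)\in[0,\pi]$ be the angle between $\hP\Phi(q)$ and $\hP\Phi(y)$. By rotational symmetry in a plane containing these two vectors, each bit separates $q$ from $y$ with probability $\theta(y)/\pi$.

\begin{claim}[Theorem 3 of \cite{jqk}]
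Let $\epsilon,\xi>0$ and $\tau_0=\sqrt{\lambda_k}+\eta<1$, and retain the points with $N(x)>1-\tau_0$. With probability at least $(1-e^{-\xi})/2$, at a query cost of $O(n^{1/(1+\epsilon)})$ kernel evaluations, KLSH returns $\hy$ with
\begin{equation}
\kappa(q,\hy)\ge(1+\epsilon)(1-\tau_0)\kappa^*-\epsilon-(2+\epsilon)\tau_0^2.
\label{eq:published}
\end{equation}
\end{claim}

\section{A Counterexample to the Published Bound}
\label{sec:counter}

\noindent\textbf{The Missing Hypothesis.} The proofs of Lemmas 2 and 4 in \cite{jqk} use the inequality
\begin{equation}
\|P^\perp\Phi(x)\|\le\sqrt{\lambda_k}\qquad\text{for all }x.
\label{eq:premise}
\end{equation}
It does not follow from the definitions. The eigenvalue $\lambda_k$ bounds the variance in each discarded direction, but the residual collects all those directions. Even its mean square is at least $\sum_{i>k}\lambda_i$, which can far exceed $\lambda_k$.

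\vspace{1mm}
\noindent\textbf{The Example.} Let $p$ be uniform on $D$ points, split into $G$ groups of equal size. Represent each point by a histogram with mass $0.85$ in a bin shared by its group and mass $0.15$ in a bin of its own. The $\chi^2$ and intersection kernels both equal
\begin{equation}
\kappa(x,y)=
\begin{cases}
1,&x=y,\\
0.85,&x\ne y\text{ in the same group},\\
0,&\text{otherwise}.
\end{cases}
\label{eq:example}
\end{equation}
With many groups, $\lambda_k$ is small, and \eqref{eq:published} requires finding an exact copy of the query whenever $S$ contains one. Kernel values, however, give no hint of where that copy lies within its group.

\begin{proposition}
\label{prop:counter}
For all $\epsilon,\xi>0$ there are fixed $G,k,m$ such that the instances \eqref{eq:example}, with $D\to\infty$ and $n=\lceil D\ln D\rceil$, satisfy $\tau_0<1$ and have the following property. Any algorithm that accesses $q$ only through $T=o(n/\log n)$ kernel evaluations against database points and landmarks attains \eqref{eq:published} with probability $o(1)$ for some query $q$.

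If $\epsilon\le0.1$, one can also arrange that, with probability at least $2/3$, all points including the query satisfy $N(x)>1-\tau_0$.
\end{proposition}

The proof is in the appendix. Thus the Claim is not rescued by re-ranking candidates with the true kernel, by unlimited memory, or by conditioning on $q$ and $y^*$ being retained. Nor does it help to let the hidden constant depend on $p$: the appendix also gives a single instance on which, for every $n$, KLSH discards the whole database with probability at least $2/3$.

\section{Theoretical Analysis}
\label{sec:theory}

We now state the corrected bound and then compare it with the Claim.

\subsection{A performance bound}

The landmarks enter the analysis through one estimate, in operator norm.

\begin{lemma}
\label{lem:sub}
If $\eta<1$, then $\|\hP^\perp P\|\le\eta$ with probability at least $2/3$.
\end{lemma}

\begin{theorem}
\label{thm:main}
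Let $\epsilon,\xi>0$. Let $\sigma$ bound $\|P^\perp\Phi(x)\|$ for $x=q$ and for $p$-almost every $x$, and suppose $\tau=\sigma+\eta<1$. Run KLSH on the points with $N(x)>1-\tau$, using
\[
b=\lceil5\gamma^{-2}\ln(32n)\rceil\ \text{ bits},\qquad\text{where }\gamma=\frac{\epsilon\tau^2}{2+\epsilon}.
\]
With probability at least $0.6$, no point is discarded, and every $\hy\in S$ with $H(\hy)\le\sqrt{1+\epsilon}\,\min_{y\in S}H(y)$ satisfies
\begin{equation}
\kappa(q,\hy)\ge(1+\epsilon)(1-\tau^2)\kappa^*-\epsilon-(2+\epsilon)\tau^2.
\label{eq:main}
\end{equation}
Such a point can be retrieved with $m$ kernel evaluations and $O(mb)$ further operations, using a precomputed table with at most $\min\{2^b,(b+1)^k\}$ entries.
\end{theorem}

Both proofs are in the appendix.

\subsection{Discussion and Extensions}

\noindent\textbf{Recovering the Published Bound.} If \eqref{eq:premise} holds, take $\sigma=\sqrt{\lambda_k}$, so that $\tau=\tau_0$. Then \eqref{eq:main} implies \eqref{eq:published}, since $1-\tau^2>1-\tau$ and $\kappa^*\ge0$. The probability $0.6$ exceeds $(1-e^{-\xi})/2$. For fixed $m,\epsilon,\tau$ the entire query takes time $O(\log n)$, which is within $O(n^{1/(1+\epsilon)})$. So every part of the Claim holds under the premise that its original proof uses.

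\vspace{1mm}
\noindent\textbf{Extension to Smaller Memory.} The Claim does not restrict memory, and our table can be exponentially large in $k$. Known data structures avoid this cost. A $(c,r)$-near neighbor structure returns, with probability at least $0.9$, a point within distance $cr$ of the query whenever some point lies within distance $r$. Take $c=\sqrt{1+\epsilon}$. Each of the following options gives \eqref{eq:main} with probability at least $1/2$.

\begin{itemize}
\item In $\{0,1\}^b$ there is such a structure with query time $n^{1/c}$ and space $n^{1+1/c}$, up to factors polynomial in $b$ and $\log n$ \cite{im}. Run it for $r=0,\dots,b$ and keep the closest answer. This is a point $\hy$ as in Theorem~\ref{thm:main}, found with query exponent $1/\sqrt{1+\epsilon}$.

\item In Euclidean $\mathbb R^k$ there is one with query time $O(kn^{\rho+o(1)})$ and space $O(kn+n^{1+\rho+o(1)})$, where $\rho=1/(2c^2-1)$ \cite[Theorem~1.1]{ar}. Use it in place of the sign bits, on the unit vectors $\hP\Phi(y)/N(y)$, whose squared distances from the normalized query are $2(1-\cos\theta(y))$. Run it for $r^2=2j\gamma$, $j=1,\dots,\lceil2/\gamma\rceil$. The closest answer has $1-\cos\theta(\hy)\le(1+\epsilon)(1-\cos\theta(y^*)+\gamma)$. This implies \eqref{eq:search} below, which is all that the proof needs from the search. Since $\rho=1/(1+2\epsilon)$, the search time is $O(kn^{1/(1+\epsilon)})$ and the space is $O(kn+n^{1+1/(1+\epsilon)})$.
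\end{itemize}

We do not claim the exponent $1/(1+\epsilon)$ for sign bits stored in ordinary LSH tables. Its derivation in \cite{jqk} has a separate gap. The LSH theorem is applied there to $1-\cos\theta$, which is not a metric, whereas sign bits separate points with probability $\theta/\pi$.

\vspace{1mm}
\noindent\textbf{Extension without Spectral Assumptions.} After its first step, the proof uses only that $N(x)^2\ge1-\tau^2$ for the query and the points searched. The algorithm can test this itself. So fix any projection $\hP$ and any $\tau\in(0,1)$, and search only points that pass the test. For any query that also passes, \eqref{eq:main} holds with probability at least $15/16$, with $y^*$ the best point searched. In particular, the original threshold $1-\tau_0$ gives this guarantee with $\tau^2=2\tau_0-\tau_0^2$, so the last error term is of order $\tau_0$ instead of $\tau_0^2$.

\section{Conclusion}

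The eigenvalue $\lambda_k$ and the gap below it do not control the retrieval error of KLSH, and the published bound fails for that reason. A bound on the distance from the principal subspace does control it. With that change, the bound follows in a slightly stronger form from one variance computation, one application of Hoeffding's inequality and a few lines of geometry.

\section*{Appendix}

We begin with the subspace estimate.

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Put $R=\hP^\perp P$ and $\Delta=\hC-C$. Since $P$ commutes with $C$ and $\hP$ with $\hC$,
\[
RC=\hC R-\hP^\perp\Delta P.
\]
On the range of $P$, the operator $C$ has an inverse of norm $1/\lambda_k$, so $\|RC\|\ge\lambda_k\|R\|$. On the range of $\hP^\perp$, the operator $\hC$ has norm at most $\lambda_{k+1}+\|\Delta\|$, by Weyl's inequality. As $\|R\|\le1$, we get $\lambda_k\|R\|\le\lambda_{k+1}\|R\|+2\|\Delta\|$, that is, $\|R\|\le\|\Delta\|/\delta_k$. Since $(\delta_k\eta)^2\ge4/m$, Markov's inequality finishes the proof once we show $\E\|\Delta\|_{\rm HS}^2\le4/(3m)$ for the Hilbert--Schmidt norm.

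In the uncentered case, $\hC$ is an average of $m$ i.i.d.\ operators of Hilbert--Schmidt norm $1$, so $\E\|\Delta\|_{\rm HS}^2\le1/m$. In the centered case, let $\mu=\E\Phi(x)$ and $Z_i=\Phi(x_i)-\mu$ for the landmarks $x_i$. Then
\[
\Delta=\frac1m\sum_i(Z_i\otimes Z_i-C)-\frac1{m(m-1)}\sum_{i<j}(Z_i\otimes Z_j+Z_j\otimes Z_i).
\]
The summands are pairwise uncorrelated, because each has mean zero in each of its variables. We have $\E\|Z_i\|^2=1-\|\mu\|^2$, and $\|Z_i\|^2\le1+\|\mu\|^2$ since $\kappa\ge0$. Hence $\E\|Z_i\|^4\le1$, and the two kinds of summand have second moments at most $1$ and $4$. Therefore
\[
\E\|\Delta\|_{\rm HS}^2\le\frac1m+\frac2{m(m-1)}\le\frac4{3m},
\]
where we used $m>16$, a consequence of $\eta<1$ and $\delta_k\le1/2$.
\end{proof}

The main theorem now takes three steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Residuals.} On the event of Lemma~\ref{lem:sub}, almost surely every $x\in S\cup\{q\}$ has
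\[
\|\hP^\perp\Phi(x)\|\le\|P^\perp\Phi(x)\|+\|\hP^\perp P\|\le\tau.
\]
So $N(x)\ge\sqrt{1-\tau^2}>1-\tau$, and nothing is discarded. Cauchy--Schwarz on the residuals gives, for all $y\in S$,
\begin{equation}
|\kappa(q,y)-w_y\cos\theta(y)|\le\tau^2,\qquad w_y=N(q)N(y)\in[1-\tau^2,1].
\label{eq:split}
\end{equation}

\emph{Codes.} Given $S$ and the landmarks, $H(y)$ is binomial with parameters $b$ and $\theta(y)/\pi$. By Hoeffding's inequality, $|\pi H(y)/b-\theta(y)|\le\gamma$ for all $y\in S$, except with probability $2ne^{-2b\gamma^2/\pi^2}\le1/16$. Both events thus hold with probability at least $2/3-1/16>0.6$. On them, with $c=\sqrt{1+\epsilon}$,
\[
\theta(\hy)\le c\,(\theta(y^*)+\gamma)+\gamma\le c\,\theta(y^*)+\epsilon\tau^2.
\]
The function $f(t)=1-\cos\min(t,\pi)$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Its square root $\sqrt2\sin(\min(t,\pi)/2)$ is concave and vanishes at $0$, so $f(ct)\le c^2f(t)$. Applying $f$ to the last display yields
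\begin{equation}
\cos\theta(\hy)\ge(1+\epsilon)\cos\theta(y^*)-\epsilon(1+\tau^2).
\label{eq:search}
\end{equation}

\emph{The bound.} Let $B=(1+\epsilon)(\kappa^*-\tau^2)-\epsilon(1+\tau^2)$. The number $(1-\tau^2)B-\tau^2$ exceeds the right side of \eqref{eq:main} by exactly $(1+2\epsilon)\tau^4$, so it suffices to show
\[
\kappa(q,\hy)\ge(1-\tau^2)B-\tau^2.
\]
If $B\le0$, this holds because $\kappa\ge0$. If $B>0$, then $\kappa^*>\tau^2$, and \eqref{eq:split} at $y^*$ gives $\cos\theta(y^*)\ge\kappa^*-\tau^2$. Now \eqref{eq:search} gives $\cos\theta(\hy)\ge B$, and \eqref{eq:split} at $\hy$ gives the required inequality.

For the query cost, the $b$ hyperplanes cut the range of $\hP$ into at most $\sum_{i\le k}\binom bi\le\min\{2^b,(b+1)^k\}$ open cells, and $\hP\Phi(q)\ne0$ almost surely lies in one of them. Store the code of each cell in a binary trie, together with a Hamming-nearest retained point. A query computes its code and follows $b$ edges.
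\end{proof}

It remains to verify the counterexample, which the proofs above do not use.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $a=0.85$ and $G\ge2$, and let $D\ge3G$ be a multiple of $G$. In an orthonormal basis, take $\Phi(x)=\sqrt a\,u_{g(x)}+\sqrt{1-a}\,e_x$, where $g(x)$ is the group of $x$. The group means $\mu_g$ are orthogonal, with squared norm $s=a+(1-a)G/D$.

The nonzero eigenvalues of the uncentered covariance are those of the $D\times D$ kernel matrix divided by $D$. They are $s/G$, on the span of the $\mu_g$, and $(1-a)/D$, with multiplicity $D-G$. Centering removes the direction of $\mu=\frac1G\sum_g\mu_g$ from the top eigenspace and changes nothing else. Take $k=G$ in the uncentered case, where $P\Phi(x)=\mu_{g(x)}$. Take $k=G-1$ in the centered case, where $P\Phi(x)=\mu_{g(x)}-\mu$. In both cases,
\begin{equation}
\lambda_k=\frac aG+\frac{1-a}D,\qquad
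\delta_k=\frac a{2G},\qquad
\Bigl(1-\frac1G\Bigr)s\le\|P\Phi(x)\|^2\le s.
\label{eq:spectrum}
\end{equation}
Fix $G$, and then $m$, so large that for all large $D$
\begin{equation}
1-(1+\epsilon)\tau_0-(2+\epsilon)\tau_0^2>a.
\label{eq:force}
\end{equation}
In particular $\tau_0<1$. If $q\in S$, then $\kappa^*=1$, and by \eqref{eq:force} the bound \eqref{eq:published} forces $\hy=q$.

Draw $q$ from $p$, independently of everything else. Then $\Pr[q\notin S]=(1-1/D)^n\le1/D$. Condition on $S$, the landmarks, the algorithm's random choices and the group of $q$. Simulate the algorithm for up to $T$ evaluations, answering $a$ inside that group and $0$ outside it. The points probed and the output form a fixed list of at most $T+1$ points. If $q$ is not on the list, the real run agrees with the simulation and does not output $q$. Since $q$ is uniform among $D/G$ points,
\[
\Pr[\text{\eqref{eq:published} holds}]\le\frac{1+(T+1)G}D=o(1),
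\]
where we used $D\sim n/\ln n$. By averaging, the same bound holds for some fixed $q$.

For the last assertion, recall that orthogonal projections of equal finite rank satisfy $\|P-\hP\|=\|\hP^\perp P\|$, both sides being the sine of the largest principal angle. By Lemma~\ref{lem:sub}, with probability at least $2/3$,
\begin{equation}
\bigl|N(x)-\|P\Phi(x)\|\bigr|\le\eta\qquad\text{for all }x.
\label{eq:norms}
\end{equation}
For $\epsilon\le0.1$, take $G=85$ and choose $m$ with $\eta\le0.005$. Then $\sqrt{\lambda_k}>0.1$, and $\tau_0\le0.11$ for large $D$. The left side of \eqref{eq:force} is at least $1-1.1(0.11)-2.1(0.11)^2>0.853$, so \eqref{eq:force} holds. Finally, \eqref{eq:spectrum} and \eqref{eq:norms} give $N(x)\ge\sqrt{0.84}-\eta>0.9-\eta>1-\tau_0$ for all $x$.
\end{proof}

For the single instance promised in Section~\ref{sec:counter}, let $\xi=2$ and fix $G$, $D\ge3G$ and $m$ with $\tau_0\le0.01$. Then $s\le0.9$, so on the event \eqref{eq:norms} every point has $N(x)<0.96<1-\tau_0$ and is discarded. For every $n$, KLSH therefore succeeds with probability at most $1/3<(1-e^{-2})/2$.

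\end{document}
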